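# On the Optimal Degree of Polynomial Group Equivariant Non-Expansive Operators Built from Large Permutants

Claude

*Autonomous unpublished manuscript*

A permutant with $n$ elements and a symmetric function of $n$ variables that is non-expansive for the max-norm define a Group Equivariant Non-Expansive Operator (GENEO). We determine, for large $n$, how well such functions can be approximated on $[-1,1]^n$ by polynomials of degree $k$ in the elementary symmetric functions. As $n\to\infty$, uniformly in $k\ge 1$, the worst-case error is
$$(1+o(1))\tanh\frac{\log n}{k}.$$
The lower bound holds for all polynomials of this degree, while the upper bound is attained by non-expansive ones. Hence the requirement that the approximant still define a GENEO has no asymptotic cost. We also exhibit a GENEO, acting on $[-1,1]$-valued signals on $n$ points, whose approximation within a fixed $\varepsilon\in(0,1)$ requires the product of the degree and the size of the permutant to be at least $(1-o(1))\,n\log n/\operatorname{artanh}\varepsilon$. This bound is attained for regular actions. The same GENEO has distance at least $1-1/n$ from every operator given by the normalization of Conti, Frosini and Quercioli.

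**Keywords:** GENEO, permutant, elementary symmetric function, Jackson theorem, Green function, lower bound

## 1. INTRODUCTION

Group equivariant non-expansive operators model agents that process data while respecting its symmetries and without increasing distances (Bergomi et al., 2019). A convenient way to build them uses permutants, i.e., finite sets of permutations that are stable under conjugation by the equivariance group (Camporesi et al., 2018). For linear operators on finite domains, this approach is supported by representation theorems (Bocchi et al., 2023; Conti et al., 2026).

A non-linear construction was proposed by Conti et al. (2022). A permutant $H=\{h_1,\dots,h_n\}$ and a symmetric function $\mathcal S$ give the equivariant operator $\varphi\mapsto\mathcal S(\varphi\circ h_1,\dots,\varphi\circ h_n)$, which is a GENEO when $\mathcal S$ is non-expansive. Those authors approximate $\mathcal S$ by a polynomial in the elementary symmetric functions $\sigma_1,\dots,\sigma_n$, and then divide it by an explicit constant to make it non-expansive. The first step comes with no bound on the degree, and the second may destroy the approximation.

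In this paper we find the limit of what any improvement of these two steps can achieve for large permutants. For signals with values in $[-1,1]$, non-expansive symmetric functions and polynomials of degree $k$ in $\sigma_1,\dots,\sigma_n$, the optimal worst-case error is $(1+o(1))\tanh((\log n)/k)$ as $n\to\infty$, uniformly in $k$. This holds whether or not the polynomial is required to be non-expansive (Theorem 5.6). In particular, the degree needed for a fixed accuracy $\varepsilon\in(0,1)$ is asymptotic to $\log n/\operatorname{artanh}\varepsilon$. The median filter already needs asymptotically at least half of this degree.

For fixed $n$, the order $1/k$ belongs to the classical theory of multidimensional Jackson theorems (Yudin, 1976; Ganzburg, 1981). For symmetric functions, Bachmayr et al. (2024) study total degree under analyticity-type assumptions, and Siegel et al. (2026) obtain rates for neural networks. Ivanisvili et al. (2024) treat the discrete cube. An upper bound of order $(\log n)/k$ follows from the familiar combination of a concentrated kernel with a union bound, and we claim no novelty for that order. Such logarithms can sometimes be removed, as happens for the total degree of noise-robust polynomials (Buhrman et al., 2007; Sherstov, 2013). In our problem the logarithm is necessary. To our knowledge, neither the asymptotic formula nor its attainment by non-expansive polynomials was known, even without the symmetry requirement.

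The closest one-variable result is due to Eremenko and Yuditskii (2007). They found the asymptotics of the best approximation of the sign function on $[-1,-\delta]\cup[\delta,1]$ for fixed $\delta$, whose exponential factor is $e^{-k\operatorname{artanh}\delta}$. We prove a cruder estimate that is uniform in $\delta$, and take tensor powers of measures derived from its dual. Such use of dual witnesses is standard in the study of approximate degree (Bun and Thaler, 2022), and product measures with matching moments are standard in statistics (Cai and Low, 2011). The main new ingredient is in the upper bound. It is a monotonicity property of the Green function of an interval with a moving gap, which lets us assemble nearly extremal polynomials into a random non-expansive map.

The paper is organized in the following way. Section 2 fixes the notation, and section 3 proves the lower bounds. Section 4 studies the Green functions, which are used in section 5 to build the optimal polynomials. Section 6 translates the results into statements about GENEOs.

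## 2. MATHEMATICAL SETTING

We set $I:=[-1,1]$ and endow $\mathbb R^n$ with the max-norm. A function $f:I^n\to\mathbb R$ is **non-expansive** if $|f(a)-f(b)|\le\|a-b\|_\infty$ for all $a,b\in I^n$. It is **symmetric** if it is invariant under all permutations of its arguments. The norm $\|\cdot\|$ of a signed measure is its total variation. Logarithms are natural, and $T_j$ is the $j$-th Chebyshev polynomial.

### 2.1. Permutants and GENEOs

Let $\Phi$ be a set of functions from a non-empty set $X$ to $I$. Let $\mathrm{Aut}_\Phi(X)$ be the group of bijections $g$ of $X$ such that $\varphi\circ g,\varphi\circ g^{-1}\in\Phi$ for all $\varphi\in\Phi$, and let $G$ be one of its subgroups.

**Definition 2.1.** A map $F$ from $\Phi$ to the bounded functions on $X$ is a **GENEO** if $F(\varphi\circ g)=F(\varphi)\circ g$ and $\|F(\varphi)-F(\psi)\|_\infty\le\|\varphi-\psi\|_\infty$ for all $\varphi,\psi\in\Phi$ and $g\in G$. A **permutant** is a finite set $H\subseteq\mathrm{Aut}_\Phi(X)$ with $gHg^{-1}=H$ for all $g\in G$.

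All our permutants are non-empty. If $H=\{h_1,\dots,h_n\}$ and $\mathcal S:I^n\to\mathbb R$ is symmetric, we set
$$\mathcal S_H(\varphi)(x):=\mathcal S\big(\varphi(h_1(x)),\dots,\varphi(h_n(x))\big).$$
If $\mathcal S$ is also non-expansive, then $\mathcal S_H$ is a GENEO (Conti et al., 2022, Corollary 3.4). We compare operators by the distance $D(F_1,F_2):=\sup_{\varphi\in\Phi}\|F_1(\varphi)-F_2(\varphi)\|_\infty$.

### 2.2. Degree in the Elementary Symmetric Functions

Let $\mathcal P_{n,k}$ be the space of polynomials in $a_1,\dots,a_n$ that have degree at most $k$ in each variable. For $\kappa\in\mathbb N^n$ write $\sigma^\kappa:=\sigma_1^{\kappa_1}\cdots\sigma_n^{\kappa_n}$, and let $\mathcal Q_{n,k}$ be the span of the $\sigma^\kappa$ with $|\kappa|:=\kappa_1+\dots+\kappa_n\le k$. The following fact is classical.

**Proposition 2.2.** *$\mathcal Q_{n,k}$ is the space of symmetric elements of $\mathcal P_{n,k}$.*

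*Proof:* Every symmetric polynomial has the form $\sum c_\kappa\sigma^\kappa$. The lexicographically leading monomial of $\sigma^\kappa$ is $\prod_i a_i^{\kappa_i+\dots+\kappa_n}$, and these monomials are distinct for distinct $\kappa$. Hence the degree of a non-zero such sum in $a_1$, and by symmetry in every variable, is $\max\{|\kappa|:c_\kappa\ne0\}$. $\square$

**Definition 2.3.** We set
$$E(n,k):=\sup_{\mathcal S}\ \inf_{p\in\mathcal Q_{n,k}}\ \max_{I^n}|\mathcal S-p|,$$
where $\mathcal S$ ranges over the symmetric non-expansive functions on $I^n$. We define $E^*(n,k)$ in the same way, with $p$ required to be non-expansive on $I^n$.

The constant polynomial $\mathcal S(0)$ shows that $E(n,k)\le E^*(n,k)\le1$.

**Example 2.4.** For $0<b\le1$, consider the symmetric function
$$W_{n,b}(a):=\min\{b,|a_1|,\dots,|a_n|\}\prod_{i=1}^n\operatorname{sgn}a_i,$$
and set $W_n:=W_{n,1}$. This function is non-expansive. The required inequality for $a,a'$ is clear when $a_ia_i'>0$ for every $i$. If $a_ia_i'\le0$ for some $i$, then $|W_{n,b}(a)-W_{n,b}(a')|\le|a_i|+|a_i'|=|a_i-a_i'|$. For odd $n$, the median $\mathrm{med}_n$ is also symmetric and non-expansive, since it is monotone and commutes with the addition of constants.

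## 3. BOUNDING THE ERROR FROM BELOW

For $0<\delta<1$ we write $K_\delta:=[-1,-\delta]\cup[\delta,1]$. In the next two statements $k$ may be any positive real number. Distances from $\mathcal P_{n,k}$ are taken in the uniform norm on $I^n$.

**Lemma 3.1.** *Let $k,s>0$, $0<\theta<1$ and $\delta:=(1-\theta)\tanh(s/k)$. There is an odd signed measure $\rho$ on $K_\delta$, with $\|\rho\|=1$, that annihilates all polynomials of degree at most $k$ and satisfies*
$$\eta:=\int\operatorname{sgn}\,d\rho\ \ge\ \frac1{1+4se^s/\theta}.\tag{3.1}$$

*Proof:* Let $p$ be a best uniform approximation of $\operatorname{sgn}$ on $K_\delta$ of degree at most $k$, and let $\eta_0$ be its error. Passing to its odd part, we may assume that $p$ is odd. Put $\gamma:=\tanh(s/k)$ and $q(x):=p(x)-p((1-\theta)x)$. Then $q$ is odd and $|q|\le2\eta_0$ on $K_\gamma$.

Write $q(x)^2=r(x^2)$, where $\deg r\le k$ and $|r|\le4\eta_0^2$ on $[\gamma^2,1]$. Since $(1+\gamma^2)/(1-\gamma^2)=\cosh(2s/k)$, the extremal growth property of Chebyshev polynomials gives
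$$\max_{[0,\gamma^2]}|r|\le4\eta_0^2\,T_{\lfloor k\rfloor}\big(\cosh(2s/k)\big)\le4\eta_0^2e^{2s}.$$
Thus $|q|\le2\eta_0e^s$ on $I$. Bernstein's inequality for the trigonometric polynomial $q\circ\sin$, together with $q(0)=0$, yields
$$|q(x)|\le2\eta_0e^sk|\arcsin x|\le4\eta_0e^sk|x|.$$
Since $p(0)=0$ and $k\delta\le s$, we obtain
$$1-\eta_0\le p(\delta)=\sum_{j\ge0}q\big((1-\theta)^j\delta\big)\le4\eta_0se^s/\theta.$$
Hence $\eta_0$ is at least the right-hand side of (3.1).

By the Hahn–Banach and Riesz theorems, some signed measure of norm 1 on $K_\delta$ annihilates the polynomials of degree at most $k$ and integrates $\operatorname{sgn}$ to $\eta_0$. Its odd part has the same two properties and norm at most 1. Normalizing this odd part gives $\rho$. $\square$

**Proposition 3.2.** *Let $k,\delta,\eta$ be as in Lemma 3.1. For every $n\geq 1$ and $\delta\le b\le1$,*
$$\operatorname{dist}(W_{n,b},\mathcal P_{n,k})\ge\delta-2b\,e^{-2n\eta}.\tag{3.2}$$
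*For every odd $n$,*
$$\operatorname{dist}(\mathrm{med}_n,\mathcal P_{n,k})\ge\delta-2e^{-n\eta^2/2}.\tag{3.3}$$

*Proof:* Let $\operatorname{sgn}\cdot\rho=\alpha-\beta$ be the Jordan decomposition, so that $\|\alpha\|=(1+\eta)/2$ and $\|\beta\|=(1-\eta)/2$. The measures $\operatorname{sgn}\cdot\alpha$ and $\operatorname{sgn}\cdot\beta$ differ by $\rho$, and so have the same moments up to order $k$. Therefore
$$\Lambda:=(\operatorname{sgn}\cdot\alpha)^{\otimes n}-(\operatorname{sgn}\cdot\beta)^{\otimes n}$$
annihilates $\mathcal P_{n,k}$. Moreover,
$$\|\Lambda\|\le\|\alpha\|^n+\|\beta\|^n,\qquad\int W_{n,b}\,d\Lambda\ge\delta\|\alpha\|^n-b\|\beta\|^n.$$
Setting $r:=(\|\beta\|/\|\alpha\|)^n\le e^{-2n\eta}$, we find that the distance is at least $(\delta-br)/(1+r)\ge\delta-2br$. This proves (3.2).

Now write the Jordan decomposition of $\rho$ as $(\mu_+-\mu_-)/2$. Since $\rho$ is odd and has norm 1, the measures $\mu_\pm$ are probability measures and are mirror images of each other. They have the same moments up to order $k$, and $\int\operatorname{sgn}\,d\mu_+=\eta$.

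By Hoeffding's inequality, the $\mu_+^{\otimes n}$-probability that most coordinates are negative is at most $e^{-n\eta^2/2}$. Outside this event the median is at least $\delta$. Its mean under $\mu_+^{\otimes n}$ is thus at least $\delta-2e^{-n\eta^2/2}$, and its mean under $\mu_-^{\otimes n}$ is the opposite number. Every element of $\mathcal P_{n,k}$ has the same mean under both measures, and (3.3) follows. $\square$

**Corollary 3.3.** *As $n\to\infty$, uniformly in $k\ge1$,*
$$E(n,k)\ge(1-o(1))\tanh\frac{\log n}k.$$
*Moreover, uniformly in $1\le k\le n$, and with $n$ odd in the second inequality,*
$$\operatorname{dist}(W_n,\mathcal P_{n,k})\ge(1-o(1))\tanh\frac{\log n}k,\qquad\operatorname{dist}(\mathrm{med}_n,\mathcal P_{n,k})\ge(1-o(1))\tanh\frac{\log n}{2k}.$$

*Proof:* Fix $\theta\in(0,1)$ and take $s=(1-\theta)\log n$. By the concavity of $\tanh$ on $[0,\infty)$ and by (3.1),
$$\delta\ge(1-\theta)^2\tanh\frac{\log n}{k},\qquad n\eta\ge\frac{n^\theta}{1+4\theta^{-1}\log n}.$$
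In particular, $e^{-2n\eta}=o(1/n)$ uniformly in $k$. The first claim follows from (3.2) with $b=\delta$, since $\theta$ is arbitrary. If $k\le n$, then $e^{-2n\eta}=o(\delta)$, so we may also take $b=1$. For the median, take $s=\frac12(1-\theta)\log n$. Then $n\eta^2\ge n^\theta/(1+2\theta^{-1}\log n)^2$, and we conclude in the same way from (3.3). $\square$

## 4. COMPARING THE GREEN FUNCTIONS OF AN INTERVAL WITH A MOVING GAP

The lower bound comes from a gap centered at the origin. To match it we need polynomial step functions for gaps in every position. To preserve non-expansivity, these steps must also be ordered.

Fix $0<\delta<1$. For $|y|<1-\delta$, let $K(y):=I\setminus(y-\delta,y+\delta)$, and let $g_y$ be the Green function of the complement of $K(y)$ in the Riemann sphere, with pole at infinity. On the gap it is given by the classical formula (Widom, 1969, section 14)
$$g_y(y+u)=\int_{-\delta}^u\frac{\gamma(y)-r}{\sqrt{(1-(y+r)^2)(\delta^2-r^2)}}\,dr,\qquad|u|\le\delta,\tag{4.1}$$
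where $\gamma(y)\in(-\delta,\delta)$ is determined by $g_y(y+\delta)=0$. The maximum on the gap is $M(y):=g_y(y+\gamma(y))$. The function $\gamma$ is a quotient of integrals depending smoothly on $y$, so $\gamma$ and $M$ are smooth. We put
$$v_y(u):=\frac{g_y(y+u)}{M(y)},\qquad\zeta_y(u):=\big(1-v_y(u)\big)\operatorname{sgn}\big(u-\gamma(y)\big).$$
Each $\zeta_y$ is a strictly increasing continuous map of $[-\delta,\delta]$ onto $[-1,1]$.

**Proposition 4.1.** *$M(y)\ge\operatorname{artanh}\delta$ whenever $|y|<1-\delta$.*

*Proof:* For a centered gap, (4.1) can be integrated. The Green function for $K_\alpha$ with pole at infinity equals
$$\operatorname{artanh}\sqrt{(\alpha^2-x^2)/(1-x^2)}\qquad\text{for }|x|\le\alpha.$$
Define $\alpha\in(0,1)$ and $\beta\in(-1,1)$ by $\operatorname{artanh}(y\pm\delta)=\operatorname{artanh}\beta\pm\operatorname{artanh}\alpha$. Then $\beta$ lies in the gap and $y\pm\delta=(\beta\pm\alpha)/(1\pm\alpha\beta)$, whence
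$$\delta=\frac{\alpha(1-\beta^2)}{1-\alpha^2\beta^2}\le\alpha.$$
The Möbius map $z\mapsto(\alpha+\beta z)/(z+\alpha\beta)$ sends $K_\alpha$ onto $K(y)$, $\infty$ to $\beta$, and $-\alpha\beta$ to $\infty$. Green functions are conformally invariant and symmetric in their two arguments (Ransford, 1995, section 4.4). Therefore
$$\tanh^2g_y(\beta)=\frac{\alpha^2-\alpha^2\beta^2}{1-\alpha^2\beta^2}=\alpha\delta\ge\delta^2.\qquad\square$$

**Proposition 4.2.** *For every $u\in[-\delta,\delta]$, the function $y\mapsto\zeta_y(u)$ is non-increasing.*

*Proof:* Fix $y$ and let $d(u):=\partial_yv_y(u)$. Since $v_y(\pm\delta)=0$, we have $d(\pm\delta)=0$. Differentiating $v_y(\gamma(y))=1$ and using $v_y'(\gamma(y))=0$, we also get $d(\gamma(y))=0$.

Write $x:=y+u$ and $c:=y+\gamma(y)$. By (4.1), for $|u|<\delta$,
$$M(y)\sqrt{(1-x^2)(\delta^2-u^2)}\;d'(u)=\gamma'(y)-\frac{M'(y)}{M(y)}(c-x)+\frac{(c-x)x}{1-x^2}.\tag{4.2}$$
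The right-hand side is strictly concave in $x\in(-1,1)$, because $|c|<1$ and
$$\frac{(c-x)x}{1-x^2}=1-\frac{1-c}{2(1-x)}-\frac{1+c}{2(1+x)}.$$
By Rolle's theorem, $d'$ has zeros $u_1\in(-\delta,\gamma(y))$ and $u_2\in(\gamma(y),\delta)$. Strict concavity in (4.2) forces $d'>0$ on $(u_1,u_2)$ and $d'<0$ on $(-\delta,u_1)\cup(u_2,\delta)$. Hence $d\le0$ on $[-\delta,\gamma(y)]$ and $d\ge0$ on $[\gamma(y),\delta]$.

This shows that $\partial_y\zeta_y(u)\le0$ if $u\ne\gamma(y)$. If $u=\gamma(y)$, then $|\zeta_{y'}(u)|=1-v_{y'}(u)=o(|y'-y|)$ as $y'\to y$, so the derivative exists and is zero. $\square$

**Corollary 4.3.** *Fix $0<t<\operatorname{artanh}\delta$. For each $|y|<1-\delta$ and all large integers $k$, there is a polynomial $P_y$ of degree at most $k$ that increases from 0 to 1 on $[-\delta,\delta]$ and has the following properties. Let $\Gamma_y$ be equal to $P_y$ on $[-\delta,\delta]$, to 0 on its left and to 1 on its right.*

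1. *For fixed $y$, we have $|P_y-\Gamma_y|+|P_y'-\Gamma_y'|\le e^{-(t-o(1))k}$ at all $u\ne\pm\delta$ with $y+u\in I$, uniformly in $u$.*
2. *For fixed $y<y'$ and $\theta>0$, and all large $k$, we have $\Gamma_{y'}(u-\theta)\le\Gamma_y(u)$ for every $u\in\mathbb R$.*

*Proof:* Let $Q_m$ be a Fekete polynomial of degree $m$ for $K(y)$, divided by its maximum modulus on $K(y)$. It has real coefficients. Outside $K(y)$ we have $|Q_m|\le e^{mg_y}$, and $\frac1m\log|Q_m|\to g_y$ locally uniformly (Ransford, 1995, Theorems 5.5.2 and 5.5.7). Take $m:=\lfloor kt/(2M(y))\rfloor$, so that $2m<k$ by Proposition 4.1, and define
$$P_y(u):=\frac1{Z_y}\int_{-\delta}^uQ_m(y+r)^2\,dr,\qquad Z_y:=\int_{-\delta}^\delta Q_m(y+r)^2\,dr.$$
The two estimates on $Q_m$ imply that, for $-\delta\le u_1<u_2\le\delta$,
$$\frac1k\log\int_{u_1}^{u_2}Q_m(y+r)^2\,dr\longrightarrow t\max_{[u_1,u_2]}v_y.\tag{4.3}$$
In particular $Z_y=e^{(t+o(1))k}$. Since $Q_m^2\le1$ on $K(y)$, the sum in property 1 is at most $3/Z_y$, as required.

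From (4.3) we also obtain, for $|u|<\delta$,
$$\frac1k\log\frac{\Gamma_y(u)}{1-\Gamma_y(u)}\longrightarrow t\,\zeta_y(u).\tag{4.4}$$
The convergence is locally uniform, because the functions are monotone and the limit is continuous.

Property 2 is trivial unless $-\delta+\theta<u<\delta$. In that range the points $u-2\theta/3$ and $u-\theta/3$ stay in a compact subset of $(-\delta,\delta)$. By Proposition 4.2 and the strict monotonicity of $\zeta_y$, the difference $\zeta_y(u-\theta/3)-\zeta_{y'}(u-2\theta/3)$ has a positive lower bound there. For large $k$, (4.4) then gives
$$\Gamma_{y'}(u-\theta)\le\Gamma_{y'}(u-2\theta/3)\le\Gamma_y(u-\theta/3)\le\Gamma_y(u).\qquad\square$$

## 5. BUILDING NON-EXPANSIVE POLYNOMIALS FROM RANDOM MAPS

Averaging a function over non-expansive perturbations of its arguments preserves non-expansivity. We look for perturbations whose laws are almost polynomial in the perturbed point.

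**Definition 5.1.** A **$(k,\xi)$-kernel** is a random non-expansive map $Y:I\to\mathbb R$ with the following property. If $\mu_x$ is the law of $Y(x)$, there are finite signed measures $\lambda_0,\dots,\lambda_k$ on $\mathbb R$ such that $\nu_x:=\sum_jx^j\lambda_j$ and $e_x:=\nu_x-\mu_x$ satisfy
$$\|e_x\|\le\xi,\qquad\|e_x-e_{x'}\|\le\xi|x-x'|\qquad(x,x'\in I).$$
Its **width** in dimension $n$ is $w_n:=\sup_{a\in I^n}\mathbb E\max_i|Y_i(a_i)-a_i|$, where $Y_1,\dots,Y_n$ are independent copies of $Y$.

We call a linear map $J:\mathcal C(I^n)\to\mathcal P_{n,k}$ **admissible** if it commutes with the permutations of the coordinates and preserves non-expansivity on $I^n$. Its **error** is the supremum of $\max_{I^n}|Jf-f|$ over all non-expansive $f$.

**Proposition 5.2.** *A $(k,\xi)$-kernel gives an admissible map with error at most $w_n+2\Delta$, where $\Delta:=(1+2\xi)^n-1$.*

*Proof:* Extend each $f\in\mathcal C(I^n)$ to $\mathbb R^n$ by projecting every coordinate onto $I$. This preserves non-expansivity and the uniform norm. Set
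$$Bf(a):=\int f\,d(\nu_{a_1}\otimes\dots\otimes\nu_{a_n}),\qquad Jf:=f(0)+\frac{B(f-f(0))}{1+\Delta}.$$
The map $J$ is linear, has values in $\mathcal P_{n,k}$ and commutes with permutations.

Let $f$ be non-expansive. We may assume $f(0)=0$, so that $|f|\le1$. Expanding $\nu=\mu+e$ gives $Bf=\sum_{V\subseteq\{1,\dots,n\}}f_V$, where $f_V$ uses the measure $e_{a_i}$ for $i\in V$ and $\mu_{a_i}$ for $i\notin V$. Clearly $|f_V|\le\xi^{|V|}$.

If all the coordinates outside $V$ are moved simultaneously by at most $r$, then $f_V$ changes by at most $r\xi^{|V|}$, since $f$ and the $Y_i$ are non-expansive. If one coordinate in $V$ is moved by at most $r$, the same bound follows from $|f|\le1$ and Definition 5.1. Thus $f_V$ has Lipschitz constant at most $(1+|V|)\xi^{|V|}\le(2\xi)^{|V|}$. Summing over $V$, we see that $Bf$ has Lipschitz constant at most $1+\Delta$, so $Jf$ is non-expansive.

Finally, $|f_\emptyset-f|\le w_n$, $|f_\emptyset|\le1$ and $|Bf-f_\emptyset|\le\Delta$ on $I^n$. Hence $|Jf-f|\le w_n+2\Delta$. $\square$

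Our first kernel is designed for degrees proportional to $\log n$.

**Proposition 5.3.** *Fix $0<\delta<1$, $0<t<\operatorname{artanh}\delta$ and $0<\varepsilon<(1-\delta)/3$. For all large $k$ there is a $(k,\xi)$-kernel with $\xi\le e^{-(t-o(1))k}$ and $|Y(x)-x|\le\delta+5\varepsilon$ for all $x\in I$.*

*Proof:* Choose points $-1+\delta+\varepsilon=y_0<\dots<y_N=1-\delta-\varepsilon$, independent of $k$, with consecutive distances at most $\varepsilon$. Using Corollary 4.3, define
$$A_{-1}:=1,\qquad A_j(u):=\Gamma_{y_j}(u-j\varepsilon/N)\quad(0\le j<N),\qquad A_N:=0.$$
These functions are continuous and non-decreasing. By property 2, $A_{-1}\ge A_0\ge\dots\ge A_N$ for large $k$.

Put $\Psi(x,y):=A_j(x-y)$ for $y_j\le y<y_{j+1}$, where $y_{-1}:=-\infty$ and $y_{N+1}:=\infty$. Then $\Psi$ is non-decreasing in $x$, and non-increasing and right-continuous in $y$. It also satisfies
$$\Psi(x+s,y+s)\le\Psi(x,y)\qquad(s\ge0).\tag{5.1}$$
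Let $\omega$ be uniform on $(0,1)$, and set $Y_0(x):=\inf\{y:\Psi(x,y)\le\omega\}$. We have $Y_0(x)\le y$ if and only if $\Psi(x,y)\le\omega$. Monotonicity in $x$ and (5.1) give $Y_0(x)\le Y_0(x+s)\le Y_0(x)+s$ for $s\ge0$. Hence $Y_0$ is non-expansive.

Let $x\in I$. The point $y=x+\delta+\varepsilon$ is at least $y_0$, so $\Psi(x,y)=0$. Every $y<x-\delta-\varepsilon$ is smaller than $y_N$, so $\Psi(x,y)=1$. Therefore $|Y_0(x)-x|\le\delta+\varepsilon$.

Since $\mathbb P(Y_0(x)>y)=\Psi(x,y)$, the law $\mu^0_x$ of $Y_0(x)$ consists of

- an atom of mass $(A_{j-1}-A_j)(x-y_j)$ at $y_j$, for $0\le j\le N$;
- the density $A_j'(x-y)$ on $(y_j,y_{j+1})$, for $0\le j<N$.

Replacing each $\Gamma_{y_j}$ by $P_{y_j}$ in these expressions gives a signed measure $\nu^0_x$ that is a polynomial of degree at most $k$ in $x$. In all of them, $\Gamma_{y_j}$ or its derivative is evaluated at $u=x-y-j\varepsilon/N$ with $y\in[y_j,y_{j+1}]$, so that $y_j+u\in[x-2\varepsilon,x]$. As $N$ is fixed, property 1 gives
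$$\xi_0:=\sup_{|x|\le1-2\varepsilon}\|\nu^0_x-\mu^0_x\|\le e^{-(t-o(1))k}.$$

Finally, let $U$ be uniform on $I$ and independent of $\omega$, and put $Y(x):=Y_0((1-3\varepsilon)x+\varepsilon U)$. This map is non-expansive, and $|Y(x)-x|\le\delta+5\varepsilon$ on $I$. Its law $\mu_x$ is the average of $\mu^0_s$ over the interval of length $2\varepsilon$ centered at $(1-3\varepsilon)x$, which lies in $[-1+2\varepsilon,1-2\varepsilon]$. Let $\nu_x$ be the same average of $\nu^0_s$. It is a polynomial of degree at most $k$ in $x$. The averaging intervals for $x$ and $x'$ have a symmetric difference of length at most $2|x-x'|$. Hence Definition 5.1 holds with $\xi=\xi_0/\varepsilon$. $\square$

When $k$ is much larger than $\log n$, a random translation is enough. We use a power of the Fourier transform of the Kaiser window (Kaiser and Schafer, 1980).

**Proposition 5.4.** *Fix $0<\varepsilon<1$. There are $C,c>0$ such that, for all large $n$ and all $k\ge1$, there is a $(k,Ce^{-ck})$-kernel with*
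$$w_n\le\frac{\log n+4\log\log n+C}{(1-\varepsilon)k}.$$

*Proof:* Let $L:=\frac14\log n+\log\log n$ and
$$\psi(z):=\left(\frac{\sin\sqrt{z^2-L^2}}{\sqrt{z^2-L^2}}\right)^4.$$
This is an entire function of exponential type 4, non-negative and integrable on $\mathbb R$. On $[-1,1]$ it is at least $(\sinh(L-1)/L)^4$. Hence $\int\psi\ge c_0n$ for large $n$, with an absolute constant $c_0>0$. Moreover,
$$\int_{|z|>L}|z|\psi(z)\,dz\le\int_0^\infty\min(1,v^{-2})\,dv=2.$$
If $U,U_1,\dots,U_n$ are independent with density $\psi/\int\psi$, it follows that $\mathbb E\max_i|U_i|\le L+2/c_0$. Set $\Omega:=(1-\varepsilon)k$ and $Y(x):=x+4U/\Omega$. This map has the stated width.

The density $\chi$ of $4U/\Omega$ is entire of exponential type $\Omega$. The Plancherel–Pólya inequality (Boas, 1954, Theorem 6.7.1) gives $\int_{\mathbb R}|\chi(y-z)|\,dy\le e^{\Omega|\operatorname{Im}z|}$ for $z\in\mathbb C$. Expand $\chi(y-x)=\sum_jb_j(y)T_j(x)$ for $x\in I$. For $j\ge1$ and $s>0$, a shift of the contour gives
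$$b_j(y)=\frac1\pi\int_0^{2\pi}\chi\big(y-\cos(\vartheta+is)\big)e^{ij(\vartheta+is)}\,d\vartheta,$$
and therefore $\int|b_j|\le2e^{\Omega\sinh s-js}$. Choose $s>0$ with $(1-\varepsilon)\sinh s<s$, and let $\nu_x$ have density $\sum_{j\le k}b_j(y)T_j(x)$. Since $|T_j|\le1$ and $|T_j'|\le j^2$ on $I$, Definition 5.1 holds with
$$\xi=\sum_{j>k}2j^2e^{\Omega\sinh s-js}\le Ce^{-ck}.\qquad\square$$

**Theorem 5.5.** *For every $\theta>0$ there is $n_0$ such that, for all $n\ge n_0$ and $k\ge1$, some admissible map $J:\mathcal C(I^n)\to\mathcal P_{n,k}$ has error at most $(1+\theta)\tanh((\log n)/k)$.*

*Proof:* Suppose that the claim fails along a sequence of pairs $(n,k)$ with $n\to\infty$. Passing to a subsequence, we may assume that $(\log n)/k\to t_0\in[0,\infty]$.

If $t_0=\infty$, the map $Jf:=f(0)$ has error at most 1, while $\tanh((\log n)/k)\to1$.

If $0<t_0<\infty$, choose $\delta,t,\varepsilon$ as in Proposition 5.3, with $t>t_0$ and $\delta+5\varepsilon<(1+\theta)\tanh t_0$. Then $n\xi\le e^{(t_0-t+o(1))k}\to0$, so $\Delta\to0$. Proposition 5.2 gives an error of at most $\delta+5\varepsilon+o(1)$.

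If $t_0=0$, apply Proposition 5.4 with $(1-\varepsilon)^{-1}<1+\theta$. Here $k\to\infty$ and $n=e^{o(k)}$, so $\Delta=O(ne^{-ck})=o(1/k)$. Proposition 5.2 gives an error of at most $((1-\varepsilon)^{-1}+o(1))(\log n)/k$, and $(\log n)/k$ is asymptotic to its hyperbolic tangent.

In each case the claim eventually holds along the subsequence, which is a contradiction. $\square$

We can now prove our main result.

**Theorem 5.6.** *As $n\to\infty$, uniformly in the integer $k\ge1$,*
$$E(n,k)=(1+o(1))\tanh\frac{\log n}k\qquad\text{and}\qquad E^*(n,k)=(1+o(1))\tanh\frac{\log n}k.$$

*Proof:* An admissible map takes symmetric functions to symmetric elements of $\mathcal P_{n,k}$, which belong to $\mathcal Q_{n,k}$ by Proposition 2.2. Thus Theorem 5.5 bounds $E^*$ from above. Corollary 3.3 bounds $E$ from below, and $E\le E^*$. $\square$

**Remark 5.7.** The formula remains true if we approximate all non-expansive functions by elements of $\mathcal P_{n,k}$, since both bounds were proved for that space. Symmetry therefore does not lower the asymptotic error. For signals with values in $[0,1]$, an affine change of variables divides $E$ and $E^*$ by 2.

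## 6. POLYNOMIAL GENEOS REQUIRE A LOGARITHMIC FACTOR

Let $H$ be a permutant with $n$ elements. For symmetric $\mathcal S$ and $p$ we have
$$D(\mathcal S_H,p_H)\le\sup_{I^n}|\mathcal S-p|.$$
Equality holds if $\Phi=I^X$ and the points $h_1(x),\dots,h_n(x)$ are distinct for some $x\in X$. By Theorem 5.6, each GENEO $\mathcal S_H$ with $\mathcal S$ non-expansive is within $(1+o(1))\tanh((\log n)/k)$ of a GENEO $p_H$ with $p\in\mathcal Q_{n,k}$. This holds for all $X$, $\Phi$ and $G$, and it is the best possible worst-case bound in the case of equality.

**Example 6.1.** Let $X$ be a finite Abelian group, $G$ its group of translations and $\Phi=I^X$. A window of $n$ translations, with $n$ odd, is a permutant $H$, and $(\mathrm{med}_n)_H$ is the median filter. Fix $\varepsilon\in(0,1)$. By Corollary 3.3 and Theorem 5.6, the least $k$ for which some GENEO $p_H$ with $p\in\mathcal Q_{n,k}$ is within $\varepsilon$ of this filter satisfies
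$$\Big(\frac12-o(1)\Big)\frac{\log n}{\operatorname{artanh}\varepsilon}\le k\le(1+o(1))\frac{\log n}{\operatorname{artanh}\varepsilon}.$$

One could try to lower the degree by passing to another permutant, which reads each value of the signal several times. The next result shows that this cannot asymptotically reduce the product $k|H|$.

From now on $X=\{1,\dots,n\}$, $\Phi=I^X$, and $G$ is any group of permutations of $X$. Let $F_n$ be the operator taking $\varphi$ to the constant function with value $W_n(\varphi(1),\dots,\varphi(n))$. By Example 2.4 it is a GENEO.

**Theorem 6.2.** *Fix $\varepsilon\in(0,1)$. If $H$ is a permutant for $G$, $p\in\mathcal Q_{|H|,k}$ and $D(F_n,p_H)\le\varepsilon$, then*
$$k|H|\ge(1-o(1))\frac{n\log n}{\operatorname{artanh}\varepsilon}$$
*as $n\to\infty$, uniformly in $G$, $H$ and $p$. If $G$ acts regularly on $X$, this bound is asymptotically attained with $H=G$ and a non-expansive $p$.*

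*Proof:* Fix $t>\operatorname{artanh}\varepsilon$, and choose $\theta\in(0,1)$ so small that
$$\delta:=(1-\theta)\tanh\frac{(1-\theta)t}{1+\theta}>\varepsilon.$$
Suppose that $k|H|\le(n\log n)/t$, and let $m_y:=|\{h\in H:h(1)=y\}|$. The function $\varphi\mapsto p_H(\varphi)(1)$ is a polynomial of degree at most $km_y$ in $\varphi(y)$, and $\sum_ym_y=|H|$. Hence at least $n':=\lceil\theta n/(1+\theta)\rceil$ of the variables have degree at most $k':=(1+\theta)(\log n)/t$.

Keep $n'$ such variables and set all the others equal to 1. We obtain $\operatorname{dist}(W_{n'},\mathcal P_{n',k'})\le\varepsilon$. On the other hand, Lemma 3.1 with degree $k'$ and $s=(1-\theta)\log n$ has the above value of $\delta$, and $n'\eta\to\infty$. By (3.2) the distance is at least $\delta-o(1)$, a contradiction for large $n$. Letting $t$ decrease to $\operatorname{artanh}\varepsilon$ proves the lower bound.

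If $G$ acts regularly, it is a permutant with $n$ elements and $F_n=(W_n)_G$. For every fixed $\theta>0$ and all large $n$, Theorem 5.6 shows that the degree $\lceil(1+\theta)\log n/\operatorname{artanh}\varepsilon\rceil$ is sufficient. $\square$

We finish by comparing this with Theorem 5.1 of Conti et al. (2022). Given a permutant $H$ with $m$ elements and a non-constant polynomial $\tilde S=\sum c_\kappa\sigma^\kappa$ in $m$ variables, that theorem produces the GENEO $(\tilde S/C)_H$. For our space $\Phi$ its constant is
$$C=m\sum_\kappa|c_\kappa|M_1(\kappa)M_2(\kappa),\qquad M_1(\kappa)=\max_i\,i\kappa_i\binom mi^{\kappa_i},\qquad M_2(\kappa)=\max_i\binom mi^{(m-1)\kappa_i}.$$

**Proposition 6.3.** *For every such $H$ and $\tilde S$, of any size and degree, $D(F_n,(\tilde S/C)_H)\ge1-1/n$.*

*Proof:* For a polynomial $q=\sum_\alpha q_\alpha a^\alpha$, consider the seminorm $[q]:=\sum_\alpha|\alpha||q_\alpha|$. The polynomial $\sigma^\kappa$ is homogeneous and has non-negative coefficients, so
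$$[\sigma^\kappa]=\Big(\sum_ii\kappa_i\Big)\prod_j\binom mj^{\kappa_j}\le mM_1(\kappa)M_2(\kappa).$$
Hence $[\tilde S/C]\le1$. Identifying variables does not increase the seminorm. Thus $q(\varphi):=(\tilde S/C)_H(\varphi)(1)$ is a polynomial in $n$ variables with $[q]\le1$.

The mean of $q(a)\,a_1\cdots a_n$ over $\{-1,1\}^n$ is the sum of the coefficients $q_\alpha$ for which every $\alpha_i$ is odd. These indices have $|\alpha|\ge n$, so the mean is at most $1/n$. The corresponding mean for $W_n$ is 1. Therefore $|W_n-q|\ge1-1/n$ at some vertex. $\square$

The zero operator has distance 1 from $F_n$. So the normalized operators improve on it by at most $1/n$, while for regular actions and large $n$ the GENEOs of Theorem 6.2 reach any fixed accuracy with logarithmic degree.

## 7. CONCLUSIONS

We have determined the asymptotically optimal accuracy of the polynomial method for building GENEOs from large permutants and non-expansive symmetric functions. It is governed by the ratio $(\log n)/k$, and it can be attained without giving up non-expansivity. Some quantitative questions remain open. Our proof of Theorem 5.5 gives no rate for the $o(1)$ term, and explicit bounds would be useful for permutants of moderate size. For the median filter, our bounds on the degree differ by a factor of 2, and we do not know the correct constant.
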